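# Enforcing the Generalization Disagreement Equality

Claude

*Autonomous unpublished manuscript*

## Abstract

Two classifiers trained on independent samples often disagree about as frequently as either of them errs. Jiang et al. (2022) named this the Generalization Disagreement Equality (GDE) and derived it from a calibration assumption. We ask whether an algorithm can be designed to satisfy it without assumptions. In general it cannot. Every algorithm that learns a class of VC dimension $d\ge2$ from $n$ examples has a noise-free distribution on which its error is $\Omega(d/n)$ and its disagreement is at least $3/2$ times its error. The minimax gap is therefore $\Theta(d/n)$, whereas for runs that share their training set it is exponentially small in $n$. Inputs of large probability are the only obstruction: when no input has probability above $\varepsilon$, any algorithm with error $e$ can be converted into one that satisfies the GDE *exactly* and has error $O(e+\varepsilon)$. The conversion needs a random sample size, because at a fixed size the exact equality forces the ensemble to be linear in the labels.

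## 1 Introduction

Suppose that we run a learning algorithm twice, on independent training sets, and compare the two classifiers on unlabeled inputs. Nakkiran & Bansal (2020) found that for networks, kernel machines and trees, the rate of disagreement is close to the test error. Jiang et al. (2022) found nearly the same when the runs share their data and differ only in their seeds. They also proved that the two quantities are equal in expectation whenever the ensemble of runs is calibrated.

Calibration depends on the unknown distribution, and checking it takes test labels. We would prefer a guarantee that comes from the algorithm alone. *Can an algorithm be designed so that its disagreement equals its test error on every distribution, and at what cost in accuracy?*

The task looks easy, since only one equation has to hold. An algorithm that disagrees too little can add noise to its predictions. One that disagrees too much can make deliberate mistakes, in the same place on every run. We show that the first repair works, while the second can be defeated however it is implemented. Our contributions are the following.

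1. We prove that every algorithm that learns a class of VC dimension $d\ge2$ violates the GDE by $\Omega(d/n)$ on some noise-free distribution, even if it is allowed error $1/4$. This is the order of the optimal error itself, so the bound is tight.
2. We show that for two runs on the *same* data, the gap can be $e^{-\Omega(n)}$ while the error stays optimal. The same-data equality is the more surprising one in experiments, but it is far easier to guarantee.
3. We convert an arbitrary algorithm into one that satisfies the GDE exactly, for independent training sets, on every distribution whose atoms have mass at most $\varepsilon$. The labels may be arbitrary. The loss in accuracy is optimal up to a constant factor.
4. We characterize the exact GDE at a fixed sample size. It is attainable on all atomless distributions with the best possible limiting error, but only by ensembles that are linear in the labels. Such algorithms can need exponentially more data.

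## 2 Related Works

**Disagreement and test error.** Disagreement is at most twice the error, which Madani et al. (2004) used for validation. Nakkiran & Bansal (2020) prove an approximate GDE for the nearest neighbor rule under a regularity assumption. Kirsch & Gal (2022) simplify the calibration argument and stress that its hypothesis cannot be checked without labels. Chen et al. (2023) derive the GDE from a relation between bias and variance, again assuming calibration. Lee et al. (2023) analyze disagreement in random features regression. Nikolaou (2026) shows that Bayes-consistent learners violate the GDE under label noise. Our lower bound applies to all learners and needs no noise. Our exact equalities hold with finite samples and assume nothing about the labels.

**Distribution-free lower bounds.** Gupta et al. (2020) show that injective recalibration methods cannot be calibrated on all distributions. This does not rule out the GDE, which is weaker than calibration. The idea of tuning a distribution against an algorithm by a fixed-point theorem comes from work on replicability (Chase et al., 2023; Dixon et al., 2023), which studies the probability that two runs return the same hypothesis. We combine it with the family of distributions used by Ehrenfeucht et al. (1989).

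**Tools for exact identities.** We use the Bernoulli factories of Nacu & Peres (2005), the Cayley transform, and conditioning on an exchangeable sample as in conformal prediction (Vovk et al., 2005). Our fixed-size construction starts from an operator form of a classical fact: the distance between two independent, identically distributed exponential variables has the same exponential law (see Puri & Rubin, 1970).

## 3 Learning Implies a Violation of the GDE

**Notations.** Inputs lie in a standard Borel space $\mathcal X$, and labels lie in $\{-1,+1\}$. A distribution $\mathscr D$ has input marginal $\mu$ and regression function $g(x)=\mathbb E[Y\mid X=x]$. Inner products and norms of functions are taken in $L^2(\mu)$. We call $\mathscr D$ *realizable* by a class $\mathcal H$ if some member of $\mathcal H$ has zero error on it. We make the usual measurability assumptions on classes and algorithms.

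An algorithm reads i.i.d. examples, may use a random seed, decides when to stop, and returns a classifier $h$. It *uses $n$ examples* on a family of distributions if it reads at most $n$ in expectation on each of them. It has *fixed size $n$* if it always reads exactly $n$. For runs $h,h'$ with independent data and seeds, the expected test error and expected disagreement rate are
$$\mathrm{ETE}=\Pr[h(X)\ne Y],\qquad \mathrm{EDR}=\Pr[h(X)\ne h'(X)].$$
We describe the ensemble by its mean vote $f(x)=\mathbb E[h(x)]$, so that
$$\mathrm{ETE}=\tfrac12\big(1-\langle f,g\rangle\big),\qquad \mathrm{EDR}=\tfrac12\big(1-\|f\|^2\big).\tag{1}$$

**Definition 3.1** (Jiang et al., 2022). An algorithm satisfies the **GDE** on $\mathscr D$ if $\mathrm{EDR}=\mathrm{ETE}$. Equivalently, $\langle f,g-f\rangle=0$.

Some algorithms satisfy the GDE everywhere. Random guessing does, and so does predicting the first training label at every input. The next theorem shows that this becomes impossible once an algorithm can learn the labels of two points.

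**Theorem 3.1.** *Let $\mathcal H$ have VC dimension $d\ge2$, and let $0<\alpha\le1/4$. Suppose that an algorithm uses $n$ examples and has $\mathrm{ETE}\le\alpha$ on all realizable distributions. Then on some realizable distribution,*
$$\mathrm{ETE}\ge\frac{\alpha(d-1)}{2000\,n}\qquad\text{and}\qquad \mathrm{EDR}\ge2(1-\alpha)\,\mathrm{ETE}.$$

*Proof.* (Sketch; the full proof is in Appendix A.1.) Take a shattered set, call one of its points the anchor, and label the others at random. A fixed-point argument gives a distribution with two properties. Every point is misclassified with probability at most $\alpha$, including the points of mass zero. Every non-anchor point of positive mass is misclassified with probability exactly $\alpha$.

The first property gives the ratio. It also says that the output reveals $\Omega(d)$ bits about the labels, so the non-anchor points have total mass $\Omega(d/n)$. The second property turns this mass into error. ∎

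**Intuition.** An input that is misclassified with probability $e$ contributes $e$ to the error and $2e(1-e)$ to the disagreement. To balance the two, an algorithm needs inputs on which it is wrong more often than right. An adversary can keep adding mass to those inputs until the algorithm can no longer afford to be wrong on them. All remaining mistakes are then occasional ones, and disagreement counts each of them nearly twice.

For a matching upper bound we use a theorem of Hanneke (2016). There are an absolute constant $C_0$ and a deterministic learner such that, for every $\delta$, its error after $m$ realizable examples is at most
$$C_0\big(d+\log(1/\delta)\big)/m\tag{2}$$
with probability at least $1-\delta$.

**Corollary 3.1.1.** *Let $d\ge2$ and $n\ge Cd$, where $C$ is a large absolute constant. Over algorithms that use $n$ examples and have $\mathrm{ETE}\le1/4$ on realizable distributions,*
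$$\inf_{\text{algorithms}}\ \sup_{\mathscr D\text{ realizable}}|\mathrm{EDR}-\mathrm{ETE}|=\Theta(d/n).$$

*Proof.* Theorem 3.1 with $\alpha=1/4$ gives a gap of at least $(d-1)/(16000n)$. Conversely, $0\le\mathrm{EDR}\le2\,\mathrm{ETE}$, so the gap is at most $\mathrm{ETE}$, which is $O(d/n)$ for the learner in (2). ∎

Thus, in the worst case, no method of controlling the gap improves on simply minimizing the error by more than a constant factor. By Theorem 4.2 of Jiang et al. (2022), the gap is at most the class-aggregated calibration error of the ensemble, so that error obeys the same lower bound.

### 3.1 A different protocol: independent data to shared data

Let $\mathrm{EDR}_{\rm same}$ be the expected disagreement of two runs with the same training set and independent seeds.

**Theorem 3.2.** *There is an absolute constant $C$ such that, for every class of VC dimension $d\ge1$ and every $n\ge Cd$, some algorithm of fixed size $n$ satisfies*
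$$\mathrm{ETE}\le Cd/n\qquad\text{and}\qquad|\mathrm{EDR}_{\rm same}-\mathrm{ETE}|\le2e^{-n/C}$$
*on every realizable distribution.*

Runs that share their data can share their mistakes, so only the first repair, adding noise, is needed. Appendix A.2 chooses the noise level by a recursion that cancels the bias from estimating the error.

## 4 Small Atoms Allow the GDE

We return to independent training sets. The adversary of Theorem 3.1 is free to make single inputs heavy. Let $\mathfrak D_\varepsilon$ be the family of all distributions with $\mu(\{x\})\le\varepsilon$ for every $x$. It contains every distribution with an atomless marginal, whatever its labels.

**Theorem 4.1.** *Let $0<\varepsilon\le1/10$, and let $\mathcal B$ be any algorithm that uses $m\ge1$ examples on $\mathfrak D_\varepsilon$. There is an algorithm $\mathcal A$ that satisfies the GDE exactly on every $\mathscr D\in\mathfrak D_\varepsilon$, with*
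$$\mathrm{ETE}(\mathcal A)\le110\,\big(\mathrm{ETE}(\mathcal B)+6\varepsilon\big).$$
*It calls $\mathcal B$ as a black box and uses $C_\varepsilon m$ examples on $\mathfrak D_\varepsilon$, where $C_\varepsilon$ depends only on $\varepsilon$.*

*Proof.* (Sketch; the full proof is in Appendix A.3.) We multiply the output of $\mathcal B$ by two sign patterns defined by quantiles of the input. This gives two algorithms, with ensembles $\phi_1,\phi_2$. Put $\Gamma_{ij}=\langle\phi_i,\phi_j\rangle$ and $c_i=\langle\phi_i,g\rangle$. The combination $\beta_1\phi_1+\beta_2\phi_2$ satisfies the GDE when $\beta$ is orthogonal to $c-\Gamma\beta$. We enforce this by solving
$$\beta=\lambda J(c-\Gamma\beta),\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.\tag{3}$$
This system is never singular. The patterns and the scalar $\lambda$ can be chosen so that $\|\beta\|_1\le1-\varepsilon$. A Bernoulli factory then samples from the required mixture exactly, although $\beta$ is unknown. ∎

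**Intuition.** With small atoms, independent runs can nearly agree on a region of any prescribed mass, and they can make their deliberate mistakes there. It would be natural to finish by rescaling $\phi_1$ by $\langle\phi_1,g\rangle/\|\phi_1\|^2$. However, this ratio can blow up on distributions where $\mathcal B$ learns nothing. Equation (3) regularizes it with an antisymmetric term. Unlike a ridge penalty, such a term leaves the GDE intact.

**Remark.** Both terms in the error bound are needed. By (1) and Cauchy–Schwarz, the GDE implies $\|f\|\le\|g\|$, and hence
$$\mathrm{ETE}\ge\tfrac12(1-\|g\|^2).\tag{4}$$
The right side is the limiting nearest neighbor error of Cover & Hart (1967). Under label noise of constant rate $e$ it equals $2e(1-e)$, so the factor $110$ cannot be lowered below $2$. Appendix A.4 shows that an additive loss of order $\varepsilon$ is also unavoidable.

### 4.1 A more restrictive setting: random to fixed sample size

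The algorithm of Theorem 4.1 decides for itself when to stop reading. The next result shows that this freedom is essential.

**Theorem 4.2.** *Fix $\mu$. An algorithm of fixed size $n$ satisfies the GDE on all distributions with marginal $\mu$ if and only if its ensemble is $f=Tg$, for a linear operator $T$ such that $2T-I$ is an isometry of $L^2(\mu)$. In that case, for any $p$ orthogonal targets $g_1,\dots,g_p:\mathcal X\to\{-1,+1\}$, its average error over these targets is at least $\frac12-\frac n{2p}$.*

For example, let $\mu$ be uniform on $[-1,1]^p$ and let $g_j(x)=\operatorname{sign}(x_j)$. Returning any coordinate consistent with $m$ examples has error at most $p2^{-m}$ on these targets. Theorem 4.1 therefore gives error $0.01$ on them from $O(\log p)$ examples, together with the exact GDE on all atomless distributions. A fixed-size algorithm with the same guarantees needs at least $0.98p$ examples.

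Fixed-size algorithms can nevertheless reach the optimal error (4) in the limit.

**Theorem 4.3.** *There are algorithms $\mathcal A_n$ of fixed size $n$ such that, on every distribution with an atomless marginal, each $\mathcal A_n$ satisfies the GDE exactly and $\mathrm{ETE}(\mathcal A_n)\to\frac12(1-\|g\|^2)$.*

The proofs are in Appendices A.5 and A.6.

**Caveats.** As in Definition 3.1, all our statements concern expectations, and we do not claim that a single pair of runs is representative. Our algorithms are existence proofs. They consume extra labels and add errors on purpose, so they do not explain the behavior of SGD. The hard distribution in Theorem 3.1 depends on the algorithm and need not resemble natural data. We have not determined the best factor in Theorem 4.1, and we give no rate in Theorem 4.3.

## 5 Conclusion

We asked whether the GDE can be guaranteed by the design of the algorithm. The answer depends on whether two runs can coordinate their mistakes. Shared data lets them do so, and so do the quantiles of a distribution with small atoms. Without either, every learner has a distribution on which disagreement overstates the error by the order of the minimax error. It remains open whether the conversion in Theorem 4.1 can approach the limit $2e(1-e)$, and what the minimax gap is for a general class when both heavy atoms and label noise are allowed.

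## A Appendix: Proofs

### A.1 Proof of Theorem 3.1

Let $k=d-1$, and let $x_0,\dots,x_k$ be shattered by $\mathcal H$. Fix $\sigma\in\{-1,+1\}^k$ and put $\sigma_0=+1$. Each probability vector $\mu=(\mu_0,\dots,\mu_k)$ defines a realizable distribution with mass $\mu_j$ at $(x_j,\sigma_j)$. Let
$$e_j(\mu)=\Pr[h(x_j)\ne\sigma_j]$$
when the algorithm is trained on this distribution. This is defined even if $\mu_j=0$.

**Continuity.** Let $\mu,\mu'$ be at total variation distance $\delta$. Couple the two streams so that each pair of examples differs with probability $\delta$, independently, and use the same seed. Let $N$ be the number of examples read from the first stream. The outputs coincide unless one of the first $N$ pairs differs. The event $\{N\ge i\}$ is independent of the $i$th pair, so the outputs differ with probability at most $\sum_i\Pr[N\ge i]\,\delta\le n\delta$. Hence each $e_j$ is continuous.

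**The fixed point.** Put $u_0=\max(e_0,\alpha)$, $u_j=e_j$ for $j\ge1$, and $v=\sum_j\mu_ju_j$. By Brouwer's theorem, the map of Nash (1951),
$$\mu_j\mapsto\frac{\mu_j+(u_j-v)_+}{1+\sum_i(u_i-v)_+},$$
has a fixed point in the simplex. At that point, some $j$ with $\mu_j>0$ has $u_j\le v$, and its coordinate equation forces $\sum_i(u_i-v)_+=0$. Thus $u_j\le v$ for all $j$, with equality whenever $\mu_j>0$.

In particular $v\ge u_0\ge\alpha$. If $v>\alpha$, then every point of positive mass has $e_j=v$. This gives $\mathrm{ETE}=v>\alpha$, contrary to the hypothesis. So $v=\alpha$, and
$$e_j\le\alpha\ \text{ for all }j,\qquad e_j=\alpha\ \text{ if }j\ge1\text{ and }\mu_j>0.\tag{5}$$
Call the resulting distribution $\mathscr D_\sigma$, and let $t_\sigma=1-\mu_0$. By (5),
$$\mathrm{ETE}\ge\alpha t_\sigma,\qquad \mathrm{EDR}=\sum_j2\mu_je_j(1-e_j)\ge2(1-\alpha)\,\mathrm{ETE}.$$
It remains to find $\sigma$ with $t_\sigma\ge k/(2000n)$.

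**The mass outside the anchor.** Draw $\sigma$ uniformly, and then draw $M=\lfloor8n\rfloor$ examples from $\mathscr D_\sigma$. Let $\hat h$ be the output of the algorithm if it stops within these examples, and the constant $+1$ otherwise. By Markov's inequality and (5), for every $j$,
$$\Pr[\hat h(x_j)\ne\sigma_j]\le\tfrac14+\tfrac18=\tfrac38.$$
Measure information in nats, and let $H_b$ be the binary entropy. Independence of the $\sigma_j$ and Fano's inequality give
$$I\big(\sigma;\hat h(x_1),\dots,\hat h(x_k)\big)\ge k\big(\log2-H_b(3/8)\big)\ge k/32.\tag{6}$$

For $j\ge1$, let $C_j$ be the sum of the labels observed at $x_j$. The vector $C=(C_1,\dots,C_k)$ determines the sample up to order. Given $C$ and $\sigma$, the order is uniform. Hence $\sigma\to C\to\hat h$ is a Markov chain, and the information in (6) is at most $\sum_jH(C_j)$.

Gibbs' inequality, applied with the law on $\mathbb Z$ proportional to $e^{-6|z|}$, gives
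$$H(C_j)\le6\,\mathbb E|C_j|+\log\coth3\le6\,\mathbb E|C_j|+0.005.$$
Also $\sum_j\mathbb E|C_j|=M\,\mathbb E t_\sigma\le8n\,\mathbb E t_\sigma$. Therefore
$$k/32\le48n\,\mathbb E t_\sigma+0.005k,$$
and so $\mathbb E t_\sigma\ge k/(2000n)$. ∎

### A.2 Proof of Theorem 3.2

Let $m=\lfloor n/2\rfloor$. Train the deterministic learner of (2) on $m$ examples to get a classifier $b$ with error $e$. Let $Z$ be the number of its mistakes on another $m$ examples. Using its own seed, each run negates the prediction of $b$ with probability $q_Z$, defined as follows.

Put $q_0=0$. For $1\le t\le(m+1)/9$, let $q_t\in[0,1/4]$ solve
$$q_t(1-2q_t)=\frac t{m+1-t}\,(1-q_{t-1})(1-2q_{t-1}).\tag{7}$$
The right side lies in $[0,1/8]$, so a solution exists. For larger $t$, put $q_t=0$.

**Test error.** Since $1-2q_t\ge1/2$, equation (7) gives $q_t\le9t/(4(m+1))$ for all $t$. Hence
$$\mathrm{ETE}\le\mathbb E[e+q_Z]\le\tfrac{13}4\,\mathbb Ee=O(d/n).$$

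**Disagreement rate.** Let $W$ indicate that $b$ errs on the test example. Given $W$ and $Z$, a run errs with probability $W+q_Z-2Wq_Z$, and two runs disagree with probability $2q_Z(1-q_Z)$. Subtracting,
$$\mathrm{ETE}-\mathrm{EDR}_{\rm same}=\mathbb E\big[(W-q_Z)(1-2q_Z)\big].$$
Condition on $b$ and on $W+Z=t$. By exchangeability, $W=1$ with probability $t/(m+1)$. The conditional expectation is therefore
$$\frac{t(1-q_{t-1})(1-2q_{t-1})-(m+1-t)\,q_t(1-2q_t)}{m+1},$$
which vanishes for $t\le(m+1)/9$. The integrand is bounded by $1$ in absolute value, so Hoeffding's inequality and (2) give
$$|\mathrm{ETE}-\mathrm{EDR}_{\rm same}|\le\Pr[e>1/18]+e^{-(m+1)/162}\le e^{d-m/(18C_0)}+e^{-(m+1)/162}.$$
This is at most $2e^{-n/C}$ when $n\ge Cd$ and $C$ is large enough. ∎

### A.3 Proof of Theorem 4.1

We first build two auxiliary algorithms. We then find a combination of their ensembles that satisfies the GDE, and finally sample from it.

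Identify $\mathcal X$ with a Borel subset of $\mathbb R$. For $\mathscr D\in\mathfrak D_\varepsilon$, let $F$ and $Q$ be the distribution and quantile functions of $\mu$. Write the test input as $X=Q(U)$ with $U$ uniform on $(0,1)$, so that $X\le x$ exactly when $U\le F(x)$. Put
$$e=\mathrm{ETE}(\mathcal B),\qquad r=e+6\varepsilon,\qquad\tau=\min(50r,1/2).$$

**Two auxiliary algorithms.** Let $s_u=-1$ if $U\le u$, and $s_u=+1$ otherwise. Define
$$w_1=s_\tau,\qquad w_2=s_{\tau/2}\,s_\tau\,s_{(1+\tau)/2}.$$
Then $\mathbb Ew_1=1-2\tau$ and $\mathbb Ew_2=\mathbb E[w_1w_2]=0$.

An algorithm can approximate these signs. It estimates $e$ by testing $\ell$ independent runs of $\mathcal B$ on one fresh example each. Substituting this estimate gives an estimate $\hat u$ of each of the three cut points $u$. From $\ell$ more inputs it forms the empirical functions $\hat F$ and $\hat Q$. It sets $\hat s_u(x)=-1$ if $x\le\hat Q(\hat u)$, and $+1$ otherwise.

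Since atoms have mass at most $\varepsilon$,
$$\Pr[\hat s_u(X)\ne s_u]=\mathbb E\big|F(\hat Q(\hat u))-u\big|\le\mathbb E|\hat u-u|+\mathbb E\|\hat F-F\|_\infty+\varepsilon.$$
The first two terms on the right are $O(\ell^{-1/2})$ uniformly in $\mathscr D$, the second by the Dvoretzky–Kiefer–Wolfowitz inequality. Choose $\ell$, depending only on $\varepsilon$, so that the total is at most $2\varepsilon$.

Let $\hat w_i$ be $w_i$ with each $s_u$ replaced by $\hat s_u$. The algorithm $\mathcal B_i$ returns $h_i=b\,\hat w_i$, where $b$ is a fresh run of $\mathcal B$. By a union bound,
$$\Pr[h_i(X)\ne Yw_i]\le r.$$
Let $\phi_i$ be the ensemble of $\mathcal B_i$. For independent runs $h_i,h_j'$, we have $\Gamma_{ij}=\langle\phi_i,\phi_j\rangle=\mathbb E[h_i(X)h_j'(X)]$ and $c_i=\langle\phi_i,g\rangle=\mathbb E[h_i(X)Y]$. Consequently,
$$|\Gamma_{ij}-\delta_{ij}|\le4r,\qquad|c_1-(1-2\tau)|\le2r,\qquad|c_2|\le2r.\tag{8}$$

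**The coefficients.** Set
$$\lambda=\Big(\frac{2-r}{2-0.0075}\Big)^k>0.$$
Choose the integer $k$, depending only on $\varepsilon$, so that $\lambda\ge1/\varepsilon$ when $r\le1/200$ and $\lambda\le1/10$ when $r>1/100$. Since $\Gamma$ is symmetric and positive semidefinite,
$$\det(I+\lambda J\Gamma)=1+\lambda^2\det\Gamma\ge1.\tag{9}$$
So (3) has a unique solution $\beta$. Because $J$ is antisymmetric, $\beta^\top(c-\Gamma\beta)=0$. The function $f=\beta_1\phi_1+\beta_2\phi_2$ therefore satisfies
$$\|f\|^2=\beta^\top\Gamma\beta=\beta^\top c=\langle f,g\rangle.\tag{10}$$

We claim that $\|\beta\|_1\le1-\varepsilon$. There are three cases.

*Case 1: $r\le1/200$.* Here $\tau=50r$. Equation (3) can be rewritten as $\beta-c=(I-\Gamma)\beta+J\beta/\lambda$. By (8) and $1/\lambda\le r$,
$$\|\beta-c\|_1\le9r\|\beta\|_1.\tag{11}$$
Also $\|c\|_1\le1-96r$. Hence $\|\beta\|_1\le(1-96r)/(1-9r)\le1-r\le1-\varepsilon$.

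*Case 2: $1/200<r\le1/100$.* Here $1/4<\tau\le1/2$. By (8), $\|c\|_2\le0.54$ and the least eigenvalue of $\Gamma$ is at least $0.92$. Then (10) gives $\|\beta\|_1\le\sqrt2\cdot0.54/0.92<0.9$.

*Case 3: $r>1/100$.* All entries of $c$ and $\Gamma$ lie in $[-1,1]$. So (3) gives $\|\beta\|_1\le(2+2\|\beta\|_1)/10$, that is, $\|\beta\|_1\le1/4$.

**Test error.** In Case 1, (8) and (11) give
$$\langle f,g\rangle=\beta^\top c\ge c_1^2-9r\ge(1-102r)^2-9r\ge1-213r.$$
An algorithm with ensemble $f$ thus has error at most $107r$. In the other two cases, (10) gives $\langle f,g\rangle\ge0$, so the error is at most $1/2\le100r$.

**Exact sampling.** We use Theorem 2 of Nacu & Peres (2005). If $K\subset(0,1)$ is a closed interval and $\psi:K\to(0,1)$ is real analytic, then a coin of bias $\psi(p)$ can be simulated exactly from tosses of a coin of unknown bias $p\in K$, and the number $N$ of tosses has exponential tails. The tails are uniform over $K$. Indeed, for any $\delta>0$ we have $\Pr_{p'}[N>j]\le(1+\delta)^j\Pr_p[N>j]$ for all $p'$ near $p$, and $K$ is compact.

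Call a function $\theta$ on $\mathfrak D_\varepsilon$ *estimable* if it has an unbiased estimator that is bounded by $O_\varepsilon(1)$ and uses $O_\varepsilon(m)$ examples. The quantities $r$, $c_i$ and $\Gamma_{ij}$ are estimable. Sums and products of estimable functions are estimable, by using independent copies.

An estimable $\theta$ yields a coin of bias $\frac12+\theta/L\in[\frac14,\frac34]$, for a large constant $L$ depending only on $\varepsilon$. The theorem of Nacu and Peres, with Wald's identity, then gives two further rules for any $\gamma>0$ depending only on $\varepsilon$:

- If $\gamma\le\theta\le1-\gamma$ on $\mathfrak D_\varepsilon$, a coin of bias $\theta$ can be simulated using $O_\varepsilon(m)$ examples.
- If $\theta\ge\gamma$ on $\mathfrak D_\varepsilon$, then $1/\theta$ is estimable, by simulating a coin of bias $\gamma/(2\theta)$.

By Cramer's rule and (9), $\beta_1$ and $\beta_2$ are estimable. Choose a polynomial $P$ with
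$$|z|+\varepsilon/3\le P(z)\le|z|+2\varepsilon/3\qquad\text{on }[-1,1].$$
Put $\omega_2=P(\beta_2)$ and $\omega_1=1-\omega_2$. Since $\|\beta\|_1\le1-\varepsilon$, both satisfy $\omega_i\ge|\beta_i|+\varepsilon/3$.

The algorithm $\mathcal A$ picks $i\in\{1,2\}$ with probability $\omega_i$. It then picks a sign, which is positive with probability $(1+\beta_i/\omega_i)/2$. All these probabilities are estimable and lie in $[\varepsilon/6,1-\varepsilon/6]$, so both choices can be made exactly. Finally, $\mathcal A$ returns the sign times a fresh run of $\mathcal B_i$. Its ensemble is $f$, and (10) is the GDE. ∎

### A.4 The additive loss in Theorem 4.1 is necessary

Let $k=\lceil1/\varepsilon\rceil$. Consider the two distributions that are uniform on $k+1$ given points, where the first $k$ points are labeled $+1$ and the last is labeled $+1$ or $-1$. Memorizing a large sample has arbitrarily small error on both.

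Now let $\mathcal A$ halt and satisfy the GDE on $\mathfrak D_\varepsilon$. It halts on the uniform distribution over the first $k$ points. Hence, under both of our distributions, it halts with positive probability without seeing the last point, and on that event it behaves identically under both. So its error is positive on at least one of them.

On that distribution the GDE reads $\sum_je_j(1-2e_j)=0$, where $e_j$ is the error probability at the $j$th point. Some $e_j$ must then be at least $1/2$. Thus $\mathrm{ETE}\ge1/(2k+2)=\Omega(\varepsilon)$. ∎

### A.5 Proof of Theorem 4.2

By (1), the GDE is equivalent to $\|2f-g\|=\|g\|$. This proves sufficiency.

For necessity, let $\mathbb E_0$ denote expectation when the inputs follow $\mu$ and the labels are independent fair signs. Fix $g$ with $|g|\le1$. For $z\in[-1,1]$, the ensemble under the regression function $zg$ is
$$f_z(x)=\mathbb E_0\Big[h(x)\prod_{i=1}^n\big(1+zY_ig(X_i)\big)\Big]=\sum_{k=0}^nz^kf^{(k)}(x).$$
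The GDE gives the polynomial identity $\|f_z\|^2=z\langle f_z,g\rangle$. Setting $z=0$ gives $f^{(0)}=0$. Suppose that the highest nonzero coefficient $f^{(k)}$ had $k\ge2$. Then the left side would have degree $2k$ and the right side degree at most $k+1$, which is impossible. Hence the ensemble under $g$ is
$$Tg(x):=f^{(1)}(x)=\mathbb E_0\Big[h(x)\sum_{i=1}^nY_ig(X_i)\Big].$$
This is linear in $g$. The identity $\|(2T-I)g\|=\|g\|$ extends to $L^2(\mu)$ by scaling and density.

Under $\mathbb E_0$, the $p$ variables $n^{-1/2}\sum_iY_ig_j(X_i)$ are orthonormal. Since $h(x)^2=1$, Bessel's inequality gives $\sum_j(Tg_j(x))^2\le n$. Integrating and applying the GDE,
$$\sum_j\langle Tg_j,g_j\rangle=\sum_j\|Tg_j\|^2\le n.$$
The bound on the average error follows from (1). ∎

### A.6 Proof of Theorem 4.3

Identify $\mathcal X$ with a Borel subset of $\mathbb R$. Our algorithms use only the order of the inputs. Since $\mu$ is atomless, we may replace $X$ by $F(X)$ in the analysis and assume that $\mu$ is uniform on $[0,1]$.

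**A family of solutions.** Let $\Pi$ be the projection onto constants. For a bounded antisymmetric operator $B$ with $B1=0$, put
$$S(B)=\Pi+B(I+B)^{-1}=\Pi+B-B(I+B)^{-1}B.$$
Here $\|(I+B)^{-1}\|\le1$ and $S(B)1=1$. The operator $2S(B)-I$ is the identity on constants. On their orthogonal complement it is the Cayley transform $(B-I)(I+B)^{-1}$. So it is an isometry, and any algorithm with ensemble $S(B)g$ satisfies the GDE.

For $\lambda>0$, let $A$ have kernel $a(u,v)=\lambda(\frac12-\{v-u\})$, where braces denote the fractional part. It is antisymmetric, and $A1=0$. Its eigenvalue on $e^{2\pi iju}$ is $-\lambda/(2\pi ij)$ for $j\ne0$. Thus $S(A)$ has eigenvalues $\lambda/(\lambda-2\pi ij)$ for $j\in\mathbb Z$. It follows that $S(A)\to I$ strongly as $\lambda\to\infty$, and that $S(A)$ has kernel
$$\frac{\lambda e^{-\lambda\{v-u\}}}{1-e^{-\lambda}}\ge\frac{\lambda}{e^\lambda-1}>0.\tag{12}$$

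**A positive polynomial solution.** Let $b_{i,m}(u)=\binom miu^i(1-u)^{m-i}$. The Bernstein–Durrmeyer operator $M_m$ has kernel $(m+1)\sum_ib_{i,m}(u)b_{i,m}(v)$. It is a self-adjoint averaging operator, and $M_m\to I$ strongly in $L^2$ (Derriennic, 1981).

Put $A_m=M_mAM_m$ and $T_m=S(A_m)$. The operator $T_m$ has the form $M_mRM_m$ with $R$ bounded, so its kernel is a polynomial. Since $A$ is compact, $A_m\to A$ and $T_m\to S(A)$ in operator norm. Moreover,
$$T_m-M_mS(A)M_m=M_mA\Delta_mAM_m,$$
where
$$\Delta_m=(I+A)^{-1}-M_m(I+A_m)^{-1}M_m.$$
The operators $\Delta_m$ have norm at most $2$ and tend to zero strongly. The kernel of $A\Delta_mA$ is $\langle a(u,\cdot),\Delta_ma(\cdot,v)\rangle$. It tends to zero uniformly, because the functions $a(\cdot,v)$ form a compact subset of $L^2$.

Averaging by $M_m$ on both sides preserves this uniform convergence, and it also preserves the lower bound in (12). Hence, for large $m$, the kernel $\kappa$ of $T_m$ is a strictly positive polynomial on $[0,1]^2$, and $\|T_m-S(A)\|\le1/\lambda$.

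**The algorithm.** The Bernstein coefficients of a polynomial converge uniformly to its values as the degree of the basis is raised. So for large $\ell$,
$$\kappa(u,v)=\sum_{i=0}^\ell\sum_{j=1}^\ell\pi_{ij}\;b_{i,\ell}(u)\;\ell\,b_{j-1,\ell-1}(v),\qquad\pi_{ij}>0.$$
Integrate over $v$. Since $T_m1=1$ and the $b_{i,\ell}$ are linearly independent, $\sum_j\pi_{ij}=1$ for every $i$.

The algorithm reads two batches of $\ell$ examples. For each $i$, it draws an index $j_i$ with probabilities $\pi_{ij}$. At a test input, it counts the number $i$ of smaller inputs in the first batch. It then returns the label of the $j_i$th smallest input in the second batch.

At input $u$, the count equals $i$ with probability $b_{i,\ell}(u)$. The $j$th smallest input of the second batch has density $\ell\,b_{j-1,\ell-1}$. The ensemble is therefore $T_mg$, and the GDE holds.

This gives, for each integer $\lambda\ge1$, an algorithm of some fixed size $n_\lambda$ that does not depend on $\mathscr D$. Let $\mathcal A_n$ run the one with the largest $\lambda\le n$ such that $n_\lambda\le n$, and let it guess at random if there is none. As $n\to\infty$, this $\lambda$ tends to infinity, so the ensembles converge to $g$ in $L^2(\mu)$. By (1), $\mathrm{ETE}(\mathcal A_n)\to\frac12(1-\|g\|^2)$. ∎
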